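\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\newcommand{\G}{\mathscr G}
\newcommand{\C}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Worst-Case Decay of Gramian Feedback]{The Worst-Case Decay Rate of\\Gramian Feedback on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a regressive linear system of order $n$ on a time scale, with controllability Gramians bounded above and below over a nondecreasing window of bounded length, we determine how much decay Gramian state feedback provides beyond that prescribed by its exponential weight. Each window contracts the weighted Gramian norm of the state by a factor of at most $n/(n+1)$, whatever the plant, the time scale, and the Gramian bounds. The worst possible exponent per window is $\pi^2/(4n)+O(n^{-3/2})$. For a discrete window of $k$ steps, the worst contraction per step over all orders is exactly $\cos(\pi/(k+1))$. For Kleinman's time invariant feedback with horizon $M$, the worst stability margin has order $1/(nM)$. We close with the extremal examples.
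\end{abstract}

\maketitle

\section{Introduction}

Inverting a controllability Gramian over a finite window is one of the oldest explicit ways to stabilize a linear system \cite{Kl,Lu}. It extends to time varying systems as a receding horizon law \cite{KwPe}, and an exponential weight in the Gramian yields a prescribed decay rate \cite{Ch,Ko,Ru,Sl,Ve}. Jackson, Davis, Gravagne, and Marks \cite{JDGM} carried the construction to time scales and stated that a weight with parameter $\alpha$ gives the rate $\alpha$. The window does not enter that rate, yet in their simulations the settling time depends strongly on it. This paper determines how far the rate can be improved for the same feedback under the same hypotheses. On $\R$, with a window of length $M$ and a plant of large order $n$, the best rate valid for all plants is
\[
2\alpha+\frac{\pi^2+o(1)}{4nM}.
\]
Table~\ref{summary} collects the results. On $\Z$, the examples also show that the rate stated in \cite{JDGM} requires $\alpha\le(\sqrt5-1)/2$.

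The term $2\alpha$ is classical on $\R$: it is what the Lyapunov argument of \cite{Sl,Ko} gives for the weight used here. The new term is the second one. Stability proofs in the style of \cite{KwPe} give some further decay, but in an amount that depends on the plant, and we know of no earlier bound that depends on the order alone. For the simpler law $u=-B^Tx$ there is no such bound, since Chitour, Mason, and Prandi \cite{ChMaPr} showed that its worst rate degenerates with the Gramian bounds already for $n=2$. The closest precedent is scalar. For $n=1$ and $A=\alpha=0$, the decay rate is the mean of $B^2(t)/\int_t^{t+M}B^2$, a continuous Shapiro--Diananda sum. Sadov \cite{Sa} proved the lower bound $\log2$ for the normalized discrete sums, and Sheremet \cite{Sh} showed it to be sharp. Our case $n=1$ is the counterpart of their result.

\begin{table}[ht]
\caption{Worst-case decay beyond that of the weight, for admissible systems (Definition~\ref{admissible}).}
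\label{summary}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
\textsf{domain and window}&\textsf{plants}&\textsf{worst case}\\ \hline
any $\T$, any $\C$&order $n$&factor at most $\frac n{n+1}$ per window\\ \hline
any $\T$, any $\C$&order $n\to\infty$&exponent $\sim\frac{\pi^2}{4n}$ per window\\ \hline
discrete $\T$, $\C=\sigma^k$&all orders&factor $\cos\frac{\pi}{k+1}$ per step\\ \hline
$\R$, $\C(t)=t+M$&constant, order $n$&margin $\asymp\frac1{nM}$\\ \hline
\end{tabular}
\end{table}

\section{Time Scales Background}

\subsection{The Time Scales Calculus}
We follow \cite{BoPe,Gu}. Throughout, $\T$ is a closed subset of $\R$ that is unbounded above, $\sigma(t)=\inf\{s\in\T:s>t\}$, and $\mu(t)=\sigma(t)-t$. Intervals are intersected with $\T$. The integral $\int_s^t f\,\Delta\tau$ is taken over $[s,t)$ against the $\Delta$-measure, which gives each point $t$ the mass $\mu(t)$. Only countably many points are left-scattered or right-scattered. We write $L^2$ for $L^2(\T,\R^m)$ with this measure, and $\one_I$ for multiplication by the indicator of $I$.

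\subsection{Exponentials and Transition Matrices}
For a constant $p$ with $1+\mu p>0$,
\[
e_p(t,s)=\exp\int_s^t\frac{\log(1+\mu(\tau)p)}{\mu(\tau)}\,\Delta\tau,
\]
where the integrand is $p$ if $\mu(\tau)=0$. Hence $1\le e_\alpha(t,s)\le e^{\alpha(t-s)}$ for $\alpha\ge0$ and $t\ge s$. An rd-continuous matrix $A$ is \emph{regressive} if $I+\mu A$ is always invertible. The transition matrix $\Phi_A$ of $x^\Delta=Ax$ is then invertible, and $\Phi_A(t,\sigma(t))=(I+\mu(t)A(t))^{-1}$.

\section{Gramian State Feedback}

Let $A(t)\in\R^{n\times n}$ and $B(t)\in\R^{n\times m}$ be rd-continuous, with $A$ regressive. For the system
\begin{equation}\label{system}
x^\Delta(t)=A(t)x(t)+B(t)u(t),\qquad x(t_0)=x_0,
\end{equation}
and a number $\alpha\ge0$, the weighted Gramian of \cite{JDGM} is
\[
\G_\alpha(t,t'):=\int_t^{t'}e_\alpha(t,s)^4\,\Phi_A(t,\sigma(s))B(s)B^T(s)\Phi_A^T(t,\sigma(s))\,\Delta s.
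\]

\begin{definition}\label{admissible}
The system \eqref{system}, with a nondecreasing \emph{window} $\C:\T\to\T$, is \emph{admissible} if there are $M,\varepsilon_1,\varepsilon_2>0$ such that
\[
t<\C(t)\le t+M,\qquad \varepsilon_1I\le\G_0(t,\C(t))\le\varepsilon_2I\qquad\text{for all }t\in\T.
\]
Its \emph{Gramian feedback} is $u=K(t)x$, where
\begin{equation}\label{gain}
K(t):=-B^T(t)(I+\mu(t)A^T(t))^{-1}\G_\alpha^{-1}(t,\C(t)).
\end{equation}
\end{definition}

These are the hypotheses and the gain of \cite[Thm.~3.3]{JDGM}, except that we allow $\alpha=0$ and do not need $\C$ to increase strictly. Since $\C$ may jump, solutions are understood in integrated form. We have $\varepsilon_1e^{-4\alpha M}I\le\G_\alpha(t,\C(t))\le\varepsilon_2I$. The lower Gramian bound keeps $\C(t)-t$ away from zero on bounded sets, so the iterates $\C^J(t)$ tend to infinity.

\begin{definition}
The \emph{weighted Gramian norm} of a closed-loop solution is
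\[
v(t):=e_\alpha(t,t_0)^2\left[x^T(t)\G_\alpha^{-1}(t,\C(t))x(t)\right]^{1/2}.
\]
The \emph{worst exponent per window} is
\[
\gamma_n:=\inf\ \liminf_{J\to\infty}\left(-\frac1J\log v(\C^J(t_0))\right),
\]
where the infimum runs over all time scales, all admissible systems of order $n$, all $\alpha\ge0$, and all solutions.
\end{definition}

We first remove $A$ and $\alpha$ from the problem.

\begin{lemma}[{\bf State Variable Change}]\label{change}
Set
\[
y(t)=\Phi_A(t_0,t)x(t),\quad b(s)=e_\alpha(t_0,s)^2\Phi_A(t_0,\sigma(s))B(s),\quad W(t)=\int_t^{\C(t)}bb^T\Delta s.
\]
Then $y^\Delta=-bb^TW^{-1}y$ and $v^2=y^TW^{-1}y$.
\end{lemma}

\begin{proof}
We have $W(t)=e_\alpha(t_0,t)^4\Phi_A(t_0,t)\G_\alpha(t,\C(t))\Phi_A^T(t_0,t)$. This gives the formula for $v$ and turns \eqref{gain} into $u=-e_\alpha(t_0,t)^2b^TW^{-1}y$. Variation of constants gives $y^\Delta=\Phi_A(t_0,\sigma(t))Bu$.
\end{proof}

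For a bounded interval $I$, let $P_I$ be the orthogonal projection of $L^2$ onto
\[
E_I:=\{\one_Ib^Tp:p\in\R^n\}.
\]
Put $I(t)=[t,\C(t))$. Then $\dim E_I\le n$, and $\dim E_{I(t)}=n$. We call
\[
U_t:=\one_{I(t)}\,b^T(\cdot)\,W(t)^{-1}y(t)\in E_{I(t)}
\]
the \emph{plan} at time $t$. Up to sign and weight, it is the least-energy input that reaches the origin at $\C(t)$. Note that $\|U_t\|=v(t)$.

A \emph{partition} is a list $s_0<\dots<s_r$ in $[t_0,\infty)$ with $s_{j+1}\le\C(s_j)$. Refinements of partitions are partitions. A \emph{chain} on a partition is a sequence with $f_0\in E_{I(s_0)}$ and $f_{j+1}=P_{I(s_{j+1})}f_j$.

\begin{lemma}[{\bf Approximation by Projections}]\label{approx}
Every partition has a sequence of refinements whose chains, started at $U_{s_0}$, converge to the plan at each point of the original partition. If $s_{j+1}=\sigma(s_j)$ for all $j$, the plans themselves form a chain.
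\end{lemma}

\begin{proof}
Let $p=W^{-1}y$. Since $P_{I(t)}f=\one_{I(t)}b^TW(t)^{-1}\int_{I(t)}bf\,\Delta s$, Lemma~\ref{change} gives
\[
U_{s_{j+1}}-P_{I(s_{j+1})}U_{s_j}=\one_{I(s_{j+1})}b^TW(s_{j+1})^{-1}\eta_j,\qquad
\eta_j=\int_{s_j}^{s_{j+1}}bb^T[p(s_j)-p(s)]\,\Delta s.
\]
If $s_{j+1}=\sigma(s_j)$, then $\eta_j=0$. In general, projections are contractions and $W^{-1}$ is locally bounded, so it suffices to make $\sum\|\eta_j\|$ small.

Take nested refinements whose union is dense in $[s_0,s_r]$ and contains its right-scattered points. Let $s^-$ be the last partition point not exceeding $s$. If $s$ is right-scattered, then eventually $s^-=s$. Apart from a countable null set, every other $s$ is left-dense and is a continuity point of the monotone function $\C$, so $p(s^-)\to p(s)$. Dominated convergence gives $\sum\|\eta_j\|\to0$.
\end{proof}

A long product of projections can turn a vector through a right angle with almost no loss of norm. The next lemma limits this effect for sliding windows, however fine the partition. Inequalities of the same form, for a fixed finite family of subspaces, are studied in \cite{KiKoMu}. The projections $Z_j$ in the proof correspond to the recursive residuals of least squares \cite{BrDuEv}. For $a\in\T$, set
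\[
\tau_a(t):=\tr\left(\one_{[a,\infty)}P_{I(t)}\right)\in[0,n].
\]

\begin{lemma}[{\bf Displacement Versus Loss}]\label{key}
Let $f_0,\dots,f_r$ be a chain, and let $s_r\le a\le\C(s_0)$. Then $\delta:=\tau_a(s_r)-\tau_a(s_0)$ is nonnegative, and
\begin{equation}\label{displacement}
\|f_0-f_r\|^2\le(2+\delta)\left(\|f_0\|^2-\|f_r\|^2\right).
\end{equation}
If $s_r=\C(s_0)$, then $\|f_r\|\le\frac n{n+1}\|f_0\|$.
\end{lemma}

\begin{proof}
Write $I_j=I(s_j)$ and $H_j=I_j\cap I_{j+1}$. The operator $Q_I=\one_I-P_I$ projects onto the functions $g$ supported in $I$ with $\int bg\,\Delta s=0$. These spaces increase with $I$, so
\[
Z_j=Q_{I_{j+1}}-Q_{H_j},\qquad Z_j'=Q_{I_j}-Q_{H_j}
\]
are orthogonal projections. Moreover,
\begin{equation}\label{telescope}
\sum_jZ_j=\sum_jZ_j'+Q_{I_r}-Q_{I_0}\le\sum_jZ_j'+Q_{I_r}.
\end{equation}

Let $u_j=\one_{[s_j,s_{j+1})}f_j$ and $z_j=Q_{I_{j+1}}\one_{H_j}f_j$. Because $\one_{H_j}f_j\in E_{H_j}$, the vector $z_j$ lies in the range of $Z_j$. The decomposition $f_j=f_{j+1}+u_j+z_j$ is orthogonal, and the $u_j$ have disjoint supports. With $u=\sum u_j$, $z=\sum z_j$, and $D=\sum\|z_j\|^2$, we obtain
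\begin{equation}\label{balance}
f_0-f_r=u+z,\qquad \|f_0\|^2-\|f_r\|^2=\|u\|^2+D.
\end{equation}
By the Cauchy--Schwarz inequality, every $g\in L^2$ satisfies
\begin{equation}\label{cs}
\langle z,g\rangle^2=\Big(\sum_j\langle z_j,Z_jg\rangle\Big)^2\le D\sum_j\langle Z_jg,g\rangle.
\end{equation}

Now cut the time scale at $a$, with $L=\one_{(-\infty,a)}$ and $R=\one_{[a,\infty)}$. Points enter the window only on the right of the cut and leave only on its left. Therefore
\[
LZ_jL=L(P_{H_j}-P_{I_{j+1}})L,\qquad RZ_j'R=R(P_{H_j}-P_{I_j})R.
\]
Both operators are positive semidefinite of finite rank, and their traces add up to
\[
\dim E_{H_j}-(n-\tau_a(s_{j+1}))-\tau_a(s_j)\le\tau_a(s_{j+1})-\tau_a(s_j).
\]
Thus $\delta_L=\sum\tr LZ_jL$ and $\delta_R=\sum\tr RZ_j'R$ satisfy $0\le\delta_L+\delta_R\le\delta$. Apply \eqref{cs} to $g=Lz$, and apply \eqref{cs} and \eqref{telescope} to $g=Rz$. This yields
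\begin{equation}\label{halves}
\|Lz\|^2\le\delta_LD,\qquad \|Rz\|^4\le D\left(\delta_R\|Rz\|^2+\|Q_{I_r}Rz\|^2\right).
\end{equation}
Hence $\|z\|^2\le(1+\delta)D$, and
\[
\|u+z\|^2\le\left(\|u\|+\sqrt{(1+\delta)D}\right)^2\le(2+\delta)(\|u\|^2+D).
\]
By \eqref{balance}, this is \eqref{displacement}.

Finally, let $s_r=a=\C(s_0)$. Then $Lz=f_0-u$ and $Rz=-f_r$. Since $Q_{I_r}f_r=0$, \eqref{halves} gives $\|f_0-u\|^2+\|f_r\|^2\le nD$. Normalize $\|f_0\|=1$ and put $d=\|u\|$. Substituting $D=1-d^2-\|f_r\|^2$, we find
\[
(n+1)\|f_r\|^2\le n-\left[nd^2+(1-d)^2\right]\le n-\frac n{n+1}=\frac{n^2}{n+1}.\qedhere
\]
\end{proof}

The last ingredient is essentially the discrete Wirtinger inequality \cite{FaTaTo}. Set $\omega_k=2\sin\frac{\pi}{2k+2}$.

\begin{lemma}\label{wirtinger}
Let $g_0,\dots,g_r\in L^2$ be nonzero. Suppose that, for each $s$, the indices $i$ with $g_i(s)\ne0$ lie among $k$ consecutive integers. Put $\phi_i=g_i/\|g_i\|$ and $S=\sum_{i<r}\|\phi_i-\phi_{i+1}\|^2$. Then
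\begin{equation}\label{wirt}
\sum_{i<r}\langle\phi_i,\phi_{i+1}\rangle\le(r+1)\cos\frac\pi{k+1},\qquad S\ge\omega_k^2r-2.
\end{equation}
If also $\|g_i-g_{i+1}\|^2\le N(\|g_i\|^2-\|g_{i+1}\|^2)$ for some $N>0$ and all $i$, then
\begin{equation}\label{loss}
\log\frac{\|g_0\|}{\|g_r\|}\ge\frac S{2(N+4)}.
\end{equation}
\end{lemma}

\begin{proof}
The adjacency matrix of a path with $k$ vertices has largest eigenvalue $2\cos\frac\pi{k+1}$. Apply this to $(\phi_i(s))_i$ and integrate over $s$ to get the first inequality in \eqref{wirt}. The second follows on expanding $S$.

For \eqref{loss}, let $d=\|\phi_i-\phi_{i+1}\|\le2$. Then $\|g_i-g_{i+1}\|^2\ge\|g_i\|\|g_{i+1}\|d^2\ge\|g_{i+1}\|^2d^2$. Hence
\[
\log\frac{\|g_i\|^2}{\|g_{i+1}\|^2}\ge\log\left(1+\frac{d^2}N\right)\ge\frac{d^2}{N+4}.\qedhere
\]
\end{proof}

The two main results follow. The first holds for every order, and the second gives the sharp constant for large order.

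\begin{theorem}[{\bf Contraction per Window}]\label{contraction}
For an admissible system of order $n$ under Gramian feedback, $v$ is nonincreasing and
\[
v(\C(t))\le\frac n{n+1}\,v(t),\qquad t\ge t_0.
\]
Consequently, for $t\ge t_0$,
\begin{equation}\label{state}
\|x(t)\|\le2e^{2\alpha M}\sqrt{\frac{\varepsilon_2}{\varepsilon_1}}\;e_\alpha(t,t_0)^{-2}\left(\frac n{n+1}\right)^{(t-t_0)/M}\|x_0\|.
\end{equation}
\end{theorem}

\begin{proof}
Norms do not increase along a chain, so both claims about $v$ follow from Lemmas~\ref{approx} and~\ref{key}. For \eqref{state}, note that $\C^J(t_0)\le t$ when $J=\lfloor(t-t_0)/M\rfloor$, and use the bounds on $\G_\alpha$.
\end{proof}

\begin{theorem}[{\bf Sharp Exponent per Window}]\label{sharp}
There is an absolute constant $c$ such that every admissible system of order $n$ under Gramian feedback satisfies
\begin{equation}\label{sharpbound}
v(\C^J(t_0))\le2\exp\left(-J\left(\frac{\pi^2}{4n}-\frac c{n^{3/2}}\right)\right)v(t_0),\qquad J\ge1.
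\end{equation}
Conversely, $\gamma_n\le\pi^2/(4n)+O(n^{-2})$. This holds already for single-input systems on $\R$ with constant $A$, smooth periodic $B$, a window of constant length, and any fixed $\alpha$. Thus
\[
\gamma_n=\frac{\pi^2}{4n}+O(n^{-3/2}).
\]
\end{theorem}

\begin{proof}
The converse is proved in Section~\ref{periodic}. For \eqref{sharpbound} we may assume $n$ is large, by enlarging $c$. Let $T_q=\C^q(t_0)$. By Lemma~\ref{approx}, it suffices to treat a chain on a refinement of $T_0<\dots<T_J$. Write $f_s$ for its member at the point $s$. We may assume $f_{T_J}\ne0$.

For partition points $s<t$, let $N(s,t)$ be the least nonnegative number with
\[
\|f_s-f_t\|^2\le N(s,t)\left(\|f_s\|^2-\|f_t\|^2\right).
\]
For neighboring points $N\le1$. The triangle and Cauchy--Schwarz inequalities give $N(s,t')\le N(s,t)+N(t,t')$.

We thin out the partition. Starting from $t_0$, let $t_{i+1}$ be the first partition point after $t_i$ that either is some $T_q$ or satisfies $N(t_i,t_{i+1})\ge\sqrt n$. Then $N(t_i,t_{i+1})\le\sqrt n+1$ for every $i$.

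Few of the windows $I(t_i)$ overlap. Those containing a given point $a$ have consecutive indices $i,\dots,i+l$, and $t_{i+l}\le a<\C(t_i)$. The interval $(t_i,\C(t_i))$ contains at most one $T_q$, so at least $l-1$ of these $l$ steps have $N\ge\sqrt n$. Apply \eqref{displacement} to each step with the same cut $a$. The increments of $\tau_a$ telescope, and we get
\[
(l-1)\sqrt n\le2l+n.
\]
Thus Lemma~\ref{wirtinger} applies to $g_i=f_{t_i}$ with $N=\sqrt n+1$ and $k=\sqrt n+O(1)$. Write $\omega=\omega_k=\pi n^{-1/2}(1+O(n^{-1/2}))$ and $d_i=\|\phi_i-\phi_{i+1}\|$.

We claim that for each $q$,
\begin{equation}\label{onewindow}
\sum_{T_q\le t_i<T_{q+1}}(d_i^2+\omega^2)\ge\pi\omega\,(1-O(\omega)).
\end{equation}
This is clear if some $d_i^2$ in the sum is at least $\pi\omega$. Otherwise the angle $2\arcsin(d_i/2)$ between $\phi_i$ and $\phi_{i+1}$ is at most $(1+O(\omega))d_i$. These angles add up to at least $\pi/2$, because $f_{T_q}$ and $f_{T_{q+1}}$ have disjoint supports. Since $d_i^2+\omega^2\ge2\omega d_i$, the claim follows.

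Let $r$ be the total number of steps. Summing \eqref{onewindow} over $q$ and using \eqref{wirt} gives
\[
2S+2\ge S+\omega^2r\ge J\pi\omega\,(1-O(\omega)).
\]
By \eqref{loss},
\[
\log\frac{\|f_{T_0}\|}{\|f_{T_J}\|}\ge\frac{J\pi\omega(1-O(\omega))-2}{4(\sqrt n+5)}\ge J\left(\frac{\pi^2}{4n}-O(n^{-3/2})\right)-\log2.\qedhere
\]
\end{proof}

These theorems suggest three questions.
\begin{itemize}
\item[(Q1)] What happens for the window $\C=\sigma^k$ used in the experiments of \cite{JDGM}?
\item[(Q2)] Is the factor $1/n$ caused by time variation?
\item[(Q3)] How does \eqref{state} compare with the rate stated in \cite{JDGM}?
\end{itemize}
For (Q1) there is an exact answer that does not involve the order.

\begin{theorem}[{\bf Windows of $k$ Steps}]\label{discrete}
Suppose every point of $\T$ is right-scattered, and the system is admissible with $\C=\sigma^k$. Then under Gramian feedback,
\[
v(\sigma^r(t_0))\le e\left(\cos\frac\pi{k+1}\right)^rv(t_0),\qquad r\ge1.
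\]
For every $k\ge2$ and $\alpha\ge0$, some admissible time invariant single-input system of order $k-1$ on $\Z$ has a nonzero solution with $v(r)=(\cos\frac\pi{k+1})^rv(0)$.
\end{theorem}

\begin{proof}
The plans $g_i=U_{\sigma^i(t_0)}$ form a chain, and we may assume $g_r\ne0$. Then $\|g_{i+1}\|/\|g_i\|=\langle\phi_i,\phi_{i+1}\rangle$. By \eqref{wirt} and the arithmetic-geometric mean inequality, the product of these $r$ ratios is at most $(1+1/r)^r(\cos\frac\pi{k+1})^r$. The example is in Section~\ref{integers}.
\end{proof}

The answer to (Q2) is no, although time invariance improves the constant.

\begin{theorem}[{\bf Stability Margin of Kleinman's Feedback}]\label{lti}
Let $\T=\R$ and $\C(t)=t+M$. Let $\gamma_n^*$ be the largest number such that every eigenvalue $\lambda$ of $A+BK$ satisfies
\[
\operatorname{Re}\lambda\le-2\alpha-\gamma_n^*/M
\]
for all constant controllable pairs $(A,B)$ of order $n$, all $\alpha\ge0$, and all $M>0$. Then $\gamma_n^*\ge\log(1+1/n)$, and
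\[
\frac{\pi^2}2\le\liminf_{n\to\infty}n\gamma_n^*\le\limsup_{n\to\infty}n\gamma_n^*\le\frac{32}3.
\]
\end{theorem}

\begin{proof}
Take $t_0=0$. Here $v(t)$ is $e^{2\alpha t}$ times a fixed norm of $x(t)$, so Theorem~\ref{contraction} gives the first bound.

The spaces $E_{I(t)}$ are translates of one another, so $\tau_a(t)$ depends only on $a-t$. Let $k=\lceil\sqrt n\,\rceil$ and $h=M/k$. The $k$ numbers $\tau_{t+ih}(t+h)-\tau_{t+ih}(t)$, $1\le i\le k$, add up to $n$, so one of them is at most $n/k$. Lemmas~\ref{approx} and~\ref{key} give
\[
\|U_t-U_{t+h}\|^2\le(2+n/k)\left(v(t)^2-v(t+h)^2\right).
\]
Apply Lemma~\ref{wirtinger} to $g_i=U_{ih}$ and let $r\to\infty$. We obtain
\[
\gamma_n^*\ge\frac{k\omega_k^2}{2(6+n/k)}\sim\frac{\pi^2}{2n}.
\]
The upper bound is proved in Section~\ref{oscillators}.
\end{proof}

As for (Q3), ``rate $\alpha$'' in \cite{JDGM} means a bound by a multiple of $e_{-\alpha}(t,t_0)\|x_0\|$. For $0\le s<1$, the inequality $(1+s)^{-2}\le1-s$ holds exactly when $s\le(\sqrt5-1)/2$. So \eqref{state} improves that bound whenever $\alpha\sup\mu\le(\sqrt5-1)/2$. The constant cannot be raised. If $(\sqrt5-1)/2<\alpha<1$ and $k$ is large, the solution on $\Z$ in Theorem~\ref{discrete} shrinks at each step by the factor $(1+\alpha)^{-2}\cos\frac\pi{k+1}>1-\alpha$. In that range, \cite[Thm.~3.3]{JDGM} should be read with $1/e_\alpha$ in place of $e_{-\alpha}$.

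\section{Extremal Examples}

In all of the examples, $t_0=0$.

\subsection{A Periodic Pulse Train}\label{periodic}
We prove the converse in Theorem~\ref{sharp}. The pulses below make the feedback turn its plan through a right angle, once per window, by about $n/2$ projections onto nearby lines. Turning a vector in this way is a classical device, used for instance in \cite{KoMu}. The task is to realize it with only $n$ states.

Let $n\ge4$, $q=\lfloor n/2\rfloor-1$, and $\vartheta=\pi/(2q+2)$. Fix a plane in $\R^n$, and let $\xi(\theta)$ be its unit vector at angle $\theta$. Choose $2q$ orthonormal vectors $a_{0,i},a_{1,i}$, $1\le i\le q$, orthogonal to the plane. For $j\in\Z$, set
\[
a_{j+2,i}=a_{j,i},\qquad \xi_j=\xi(j\pi/2),\qquad w_{j,i}=\xi(j\pi/2+i\vartheta).
\]
Take an integer $\Theta\ge6n$, a small $\epsilon>0$, and a smooth $\psi$ supported in $(0,1)$ with $\int\psi^2=1$. Let $\T=\R$, $M=\Theta+2q+1$, $\C(t)=t+M$, and $A=-2\alpha I$. Then $b=B$.

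A \emph{pulse} is a term $\psi(t-s)\beta$ with $s\in\Z$ and $\beta\in\R^n$. It enters the window during the unit interval that begins at $s-M$, and leaves during the one that begins at $s$. Let $B$ be the sum of the pulses in Table~\ref{pulses}.

\begin{table}[ht]
\caption{The pulses, for $j\in\Z$, $1\le i\le q$, and $1\le l\le n$. Here $\mathbf e_l$ is the $l$th standard basis vector.}
\label{pulses}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
\textsf{pulse}&$\beta$&\textsf{enters at}&\textsf{leaves at}\\ \hline
store $j$&$\xi_j$&$j\Theta$&$(j+1)\Theta+2q+1$\\ \hline
probe $(j,i)$&$a_{j,i}+w_{j,i}/\epsilon$&$j\Theta+2i-1$&$(j+1)\Theta+2q+2i$\\ \hline
partner $(j,i)$&$a_{j,i}-w_{j,i}/\epsilon$&$j\Theta+2i-M$&$j\Theta+2i$\\ \hline
filler $(j,l)$&$\epsilon^2\mathbf e_l$&$j\Theta+2n+2l$&$j\Theta+2n+2l+M$\\ \hline
\end{tabular}
\end{table}

The function $B$ is smooth and $4\Theta$-periodic. Every window contains a whole filler for each $l$, so the system is admissible. All the times in the table are distinct. Indeed, modulo $\Theta$, the events of the stores and probes and the departures of the partners occupy distinct residues in $[0,4q]$. Fillers enter at even and leave at odd residues in $(2n,5n)$, and partners enter at residues in $(\Theta-n,\Theta)$.

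While a pulse enters, $B(t)=0$, so $y$ is constant. While a pulse leaves, $\dot W=-BB^T$, so $W^{-1}y$ is constant. In both cases, and also when there is no event,
\[
U_{t+1}=P_{I(t+1)}U_t,\qquad t\in\Z.
\]
At an integer time, the translates of $\psi$ that belong to the pulses $\nu$ in the window are orthonormal. In these coordinates, $E_{I(t)}$ consists of the arrays $(\beta_\nu^Tp)_\nu$, and its orthogonal complement consists of the linear relations among the $\beta_\nu$.

The window holds either one store or two consecutive ones. For $\xi$ in the span of their vectors, let $[\xi]$ be the array with entries $\xi_j^T\xi$ at those stores and zeros elsewhere. We need two facts, for $\|\xi\|\le1$ and integer $t$.
\begin{itemize}
\item[(i)] The array $[\xi]$ is within $O(\epsilon)$ of $E_{I(t)}$, provided that $\xi\perp w_{j,i}$ in case $t=j\Theta+2i$.
\item[(ii)] At $t=j\Theta+2i$, stores $j-1$ and $j$ are both present, and $[w_{j,i}]$ is within $O(\epsilon)$ of $E_{I(t)}^\perp$.
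\end{itemize}
To see (i), note that at most two probes or partners in the window involve a given $a_{j,i}$. Probe $(j,i)$ overlaps with partner $(j+2,i)$, and these have the same vector because $w_{j+2,i}=-w_{j,i}$. It overlaps with partner $(j,i)$ only at $t=j\Theta+2i$. So, under the proviso, we can add $O(1/\epsilon)$ multiples of the vectors $a_{j,i}$ to $\xi$ and obtain a vector $p$ orthogonal to every probe and partner present. The array $(\beta_\nu^Tp)_\nu$ then differs from $[\xi]$ only at the fillers, by $O(\epsilon)$. For (ii), use the relation that $w_{j,i}$ is $\epsilon/2$ times the difference between the vectors of probe $(j,i)$ and partner $(j,i)$.

Now apply the successive projections to $[\xi_{j-1}]$, starting at time $j\Theta$. Up to $O(\epsilon)$, the entry of probe $(j,i)$ projects the planar vector onto the line at angle $(j-1)\pi/2+i\vartheta$. The departure of store $j-1$ then projects it onto the line through $\xi_j$. No other event changes it. Therefore, by time $(j+1)\Theta$,
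\[
[\xi_{j-1}]\longmapsto\kappa\,[\xi_j]+O(\epsilon),\qquad \kappa:=\cos^{q+1}\vartheta.
\]

Let $\Pi_\epsilon$ be the product of the projections over one period. It is a contraction on a space of arrays that does not depend on $\epsilon$, and $\Pi_\epsilon[\xi_{-1}]=\kappa^4[\xi_{-1}]+O(\epsilon)$. Every limit point of $\Pi_\epsilon$ as $\epsilon\to0$ thus has the eigenvalue $\kappa^4$. So the spectral radius of $\Pi_\epsilon$ is at least $\kappa^4-o(1)$.

The range of $\Pi_\epsilon$ lies in $E_{I(0)}$, where $\Pi_\epsilon$ is similar to the monodromy matrix of the equation for $y$. Hence some real solution has $v(t)\asymp\varrho^{t/\Theta}$ with $\varrho\ge\kappa-o(1)$, and $\gamma_n\le-(M/\Theta)\log\kappa$. Letting $\Theta\to\infty$ gives
\[
\gamma_n\le-(q+1)\log\cos\frac\pi{2q+2}=\frac{\pi^2}{4n}+O(n^{-2}).
\]
This completes the proof of Theorem~\ref{sharp}.

For $n=1$, keep only the stores, give each the coefficient $1$, and take $M=\Theta+1$. The array then evolves as $c\mapsto(c/2,c/2)\mapsto c/2$ in each period. Thus $\gamma_1=\log2$, and Theorem~\ref{contraction} is sharp for $n=1$, in agreement with \cite{Sa,Sh}.

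\subsection{A Time Invariant Plant on $\Z$}\label{integers}
Let $k\ge2$ and $\vartheta=\pi/(k+1)$. For $0\le l<k$, set
\[
\phi(l)=\sin((l+1)\vartheta),\qquad z(l)=\cos((l+1)\vartheta),
\]
and extend both by zero. Then $\phi\perp z$. The polynomial $\sum_lz(l)\zeta^l$ has degree $k-1$ and a nonzero constant term, so its companion matrix $F$ is invertible. Let $\beta$ be a cyclic vector for $F$, and define
\[
I+A=(1+\alpha)^{-2}F^{-1},\qquad B=(I+A)\beta.
\]
This system is admissible for $\C(t)=t+k$, and $b(l)=F^l\beta$. By the Cayley--Hamilton theorem and a dimension count, $E_{I(j)}$ consists of the functions on $I(j)$ orthogonal to $z(\cdot-j)$. So we may choose $x_0$ with $U_0=\phi$.

Since $\sin((k+1)\vartheta)=0$,
\[
\phi(l+1)=\cos\vartheta\,\phi(l)+\sin\vartheta\,z(l),\qquad 0\le l<k.
\]
Projecting and using induction, we find $U_r=(\cos\vartheta)^r\phi(\cdot-r)$. This completes the proof of Theorem~\ref{discrete}.

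\subsection{An Integrator and $N$ Oscillators}\label{oscillators}
For the upper bound in Theorem~\ref{lti}, take $\alpha=0$ and $M=1$. (Replacing $A$ by $A/M-2\alpha I$ gives the same example for other values.) It suffices to treat $n=2N+1$, since an uncoupled integrator with its own input raises the order by one.

Let $\nu$ be an element of $\Z+\frac12$ nearest to $N^{1/4}$, and write $\Omega_j=2\pi j$. Let $A$ be real with the simple eigenvalues
\[
0,\qquad \pm i\Omega_j\quad(2\le j\le N),\qquad \pm i\Omega_\nu,
\]
and let $B$ be a cyclic vector. Then $E=E_{[0,1)}$ is spanned by the corresponding sines and cosines, including the constant $1$. With $W=W(0)$, the function $g(s)=B^TW^{-1}e^{-As}B$ is the reproducing kernel of $E$ at $s=0$. Also,
\[
\chi(\lambda):=\frac{\det(\lambda I-A-BK)}{\det(\lambda I-A)}=1+B^TW^{-1}(\lambda I-A)^{-1}B,
\]
so $\chi-1$ is the Laplace transform of $g(-s)$.

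In $L^2(0,1)$ we have $\cos\Omega_\nu s=\sum_{j\ge1}a_j\sin\Omega_js$ and $\sin\Omega_\nu s=d_0/2+\sum_{j\ge1}d_j\cos\Omega_js$, where
\[
a_j=\frac{2j}{\pi(j^2-\nu^2)},\qquad d_j=\frac{2\nu}{\pi(\nu^2-j^2)}.
\]
These coefficients are at most $4/\pi$ in absolute value, and the second series converges uniformly. An orthogonal basis of $E$ consists of $1$, the sines and cosines with $2\le j\le N$, and
\[
\varphi_1=\cos\Omega_\nu s-\sum_{j=2}^Na_j\sin\Omega_js,\qquad
\varphi_2=\sin\Omega_\nu s-\frac{d_0}2-\sum_{j=2}^Nd_j\cos\Omega_js.
\]
Hence $g=1+2\sum_{j=2}^N\cos\Omega_js+X\varphi_1+Y\varphi_2$, where
\[
X=\frac{\varphi_1(0)}{\|\varphi_1\|^2}=\frac2{a_1^2+\sum_{j>N}a_j^2},\qquad
Y=\frac{\varphi_2(0)}{\|\varphi_2\|^2}=\frac{2(d_1+\sum_{j>N}d_j)}{d_1^2+\sum_{j>N}d_j^2}.
\]
Taking the Laplace transform,
\[
\chi(\lambda)=1+\frac{1-Yd_0/2}\lambda+\sum_{j=2}^N\frac{(2-Yd_j)\lambda+Xa_j\Omega_j}{\lambda^2+\Omega_j^2}+\frac{X\lambda-Y\Omega_\nu}{\lambda^2+\Omega_\nu^2}.
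\]

Let $N\to\infty$, so that $N\sim\nu^4$. Both $a_1^2$ and $\sum_{j>N}a_j^2$ are asymptotic to $4/(\pi^2N)$. Further,
\[
\frac{d_0}{d_1}=1-\nu^{-2},\qquad \sum_{j>N}\frac{d_j}{d_1}\sim-\nu^{-2},\qquad \sum_{j>N}\frac{d_j^2}{d_1^2}=O(N^{-2}).
\]
It follows that $X\sim\pi^2N/4$, $Y\sim\pi\nu$, and $1-Yd_0/2\sim2\nu^{-2}$. Since $\cot\pi\nu=0$, we have $\sum_{j\ge1}(j^2-\nu^2)^{-1}=1/(2\nu^2)$, and so
\[
\sum_{j=2}^N\frac{a_j}{\Omega_j}=\frac1{\pi^2}\left(\frac1{2\nu^2}+\frac1{\nu^2-1}+O(N^{-1})\right)\sim\frac3{2\pi^2\nu^2}.
\]
Fix $\theta>0$ and put $\lambda=-\theta/N$. Then
\[
\chi(\lambda)=\frac{1-Yd_0/2}\lambda+X\sum_{j=2}^N\frac{a_j}{\Omega_j}+O(1)=\nu^2\left(\frac38-\frac2\theta+o(1)\right).
\]
The function $\chi$ is continuous on the negative real axis, and $3/8-2/\theta$ changes sign at $\theta=16/3$. Thus $A+BK$ has a real eigenvalue asymptotic to $-16/(3N)\sim-32/(3n)$. This completes the proof of Theorem~\ref{lti}.

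\medskip

For a second order plant such as the DC motor of \cite{JDGM}, with an admissible window $\sigma^k$, Theorem~\ref{contraction} says that $v$ falls below a tenth of its initial value within $6k$ samples, on any schedule and even for $\alpha=0$. This is consistent with the advantage of short windows reported there.

Some limitations remain. First, the examples limit the gain \eqref{gain} and say nothing about other controllers. Second, the Gramian bounds disappear from the rate but not from the overshoot in \eqref{state}, and the pulse trains of Section~\ref{periodic} have a large ratio $\varepsilon_2/\varepsilon_1$. Finally, we have not found $\gamma_n$ exactly for any $n\ge2$, nor the asymptotic constant in Theorem~\ref{lti}.

\end{document}
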